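# WHICH DISCOUNTED MARKOV DECISION PROCESSES HAVE AN EULER EQUATION?

Claude

*Autonomous unpublished manuscript*

This paper studies when the value function can be eliminated from the first-order conditions of a discounted Markov decision process. The dynamics are smooth and nondegenerate, actions are interior, and shocks are i.i.d. with compact support. An Euler equation (EE) of order $n$ is an expectational identity, possibly nonlinear, which links the marginal rewards of $n+1$ consecutive periods and holds for every smooth problem with the given dynamics. Under a constant rank condition, the directions of action governed by an EE valid on an open set of shock laws are determined exactly. The order never needs to exceed the dimension of the state, and all directions are governed if and only if the dynamics are locally triangular in suitable variables. For analytic models with real state, action and shock, a converse holds for each single shock law with a continuous density: a nontrivial EE of some order exists if and only if, locally, $x_{t+1}=L(F(x_t,a_t),\xi_t)$. In particular, a standard consumption-investment model loses its EE as soon as some wealth is carried over without risk.

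*Keywords:* discounted Markov decision processes, stochastic Euler equation, involutive distributions, consumption and investment problems

*Classification:* 90C40, 93E20, 91B62

## 1. INTRODUCTION

The subject of this paper is the Euler equation (EE) of a discounted Markov decision process (MDP), that is, a first-order condition from which the value function has been eliminated (see [13] and [18]). Its starting point is the article [5] by Cruz-Suárez, Montes-de-Oca and Zacarías. There an EE is derived for real states and actions under the hypothesis that

$$x_{t+1}=L(F(x_t,a_t),\xi_t),\tag{1}$$

and it is used to solve a consumption-investment problem. The question considered here is whether such a hypothesis is only a convenience. When (1) fails the usual elimination breaks down, but a longer or nonlinear equation might still exist.

The answer fixes the scope of the methods of solution and estimation which rest on the EE (see [6] and [8]). Sufficient conditions of the same kind as (1) were given by Pakes [15] and by Rust [17], who defined an "Euler class" of MDPs; see also [4] and [16]. Longer equations appear in models with time to build [12] and with durable goods [10]. In discrete choice with finitely many states, the related property of finite dependence can be tested by linear algebra (see [1, 2] and [9]). For continuous models, no earlier result appears to exclude equations of every order, or to identify the models which have one.

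Three main results are proved, for smooth nondegenerate dynamics, interior actions and compactly supported shocks. They concern equations which hold for all smooth rewards, as the equation of [5] does within its setting.

Firstly, a linear recursion attaches to each state-action pair $z$ subspaces $R_0(z)\subset R_1(z)\subset\cdots$ of directions of action. An EE of order $n$ which is valid on an open set of shock laws can govern only directions in $R_n(z)$. Under a constant rank condition each of these directions has an explicit linear EE, valid for all laws (Theorem 5.1). In the other directions, for a dense set of laws and policies, the marginal rewards of the next $n$ periods say nothing about the current one (Theorem 5.2).

Secondly, under the same rank condition, the recursion stops after at most $d$ steps, where $d$ is the dimension of the state. All directions are reached exactly when the dynamics are locally triangular in suitable variables (Theorem 5.3).

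Thirdly, for analytic scalar models, the local form (1) is necessary even if the equation is tailored to one known shock law with a continuous density (Theorem 5.5 and Corollary 5.6). In higher dimensions the problem with a single law is settled only for a class of models with additive noise.

Several ideas are borrowed. Obtaining an EE from a perturbation which is undone in finitely many periods is classical (see [15]). Rewards with a prescribed solution are built as in [3] and [14]. The recursion is modelled on the sequences of involutive distributions of deterministic geometric control (see [7] and [11]). The main new step is to show that a single arbitrary identity forces such a perturbation to exist, whatever the future shocks and actions are.

Section 2 describes the model, and Section 3 contains preliminary results. Section 4 defines Euler equations. The main results are proved in Section 5 and applied in Section 6.

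## 2. MARKOV DECISION PROCESSES: BASIC NOTIONS

The state space $X\subset\mathbb R^d$ and the shock space $S\subset\mathbb R^l$ are non-empty open sets, and $d,l,m\ge1$. The set $\mathbb K\subset X\times\mathbb R^m$ of state-action pairs $z=(x,a)$ is open, and its sections $A(x)$, $x\in X$, are non-empty and convex. The system evolves according to

$$x_{t+1}=G(z_t,\xi_t),\qquad z_t=(x_t,a_t),$$

where $G:\mathbb K\times S\to X$ is smooth (that is, $C^\infty$) and the $\xi_t$ are i.i.d. Their law $\mu$ belongs to the set $\mathcal P$ of laws with compact support in $S$, which carries the weak topology. The following nondegeneracy condition is in force throughout.

**Assumption 2.1.**

a) $G(z,\cdot)$ is injective for each $z\in\mathbb K$.

b) The matrix $G_a(z,s)$ is never zero.

Part a) can always be arranged by adding the last shock to the state; the rewards may then depend on that shock.

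Fix a discount factor $\alpha\in(0,1)$. For a reward $r:\mathbb K\to\mathbb R$, the optimal value function $V$ is the supremum over all policies of $E[\sum_t\alpha^tr(z_t)]$. With the notation

$$T_\mu W(z):=W(x)-\alpha\int W(G(z,s))\,\mu(ds),$$

the optimality equation reads

$$\max_{a\in A(x)}\{r(x,a)-T_\mu V(x,a)\}=0.\tag{2}$$

A *smooth policy* is a smooth map $f$ with $f(x)\in A(x)$ for all $x$. By a partition of unity, its values at finitely many states can be prescribed freely.

**Definition 2.2.** A triple $(\mu,r,f)$ is a *smooth solution* if $r$ is smooth, the total rewards are well defined, $V$ is smooth and satisfies (2), and $f$ is a smooth optimal policy which attains the maximum in (2).

Gradients such as $dr=(r_x,r_a)$ are row vectors, and $G_z=(G_x,G_a)$. Variations of $z$ are column vectors $w=(v,u)\in\mathbb R^d\times\mathbb R^m$, and $\operatorname{pr}w:=v$.

**Definition 2.3.** Let $D_0(x):=\{0\}$ and, for $k\ge0$,

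$$\begin{aligned}
H_k(z)&:=\{w\mid G_z(z,s)w\in D_k(G(z,s))\text{ for all }s\in S\},\\
D_{k+1}(x)&:=\bigcap_{a\in A(x)}\operatorname{pr}H_k(x,a),\\
R_k(z)&:=\{u\mid(0,u)\in H_k(z)\}.
\end{aligned}$$

These are linear subspaces, and by induction they increase with $k$. The space $D_k$ consists of the infinitesimal changes of state which can be undone in $k$ periods, whatever actions and shocks occur. The space $R_k$ consists of the changes of the current action which can be undone in the following $k$ periods.

The next condition is used only where it is mentioned.

**Assumption 2.4.** For each $k$, the dimensions of $D_k(x)$ and $R_k(z)$ do not depend on $x$ and $z$.

## 3. MARKOV DECISION PROCESSES: PRELIMINARY RESULTS

**Lemma 3.1.** Let $W\in C_c^\infty(X)$.

a) For a smooth solution, $dr=dT_\mu V$ on the graph of $f$.

b) If $(\mu,r,f)$ is a smooth solution, so is $(\mu,r+T_\mu W,f)$.

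c) For every $\mu\in\mathcal P$ and every smooth policy $f$, the reward $T_\mu W(x,a)-|a-f(x)|^2$ gives a smooth solution with value function $W$ and policy $f$.

*Proof.* By (2), $r-T_\mu V$ attains its maximum over the open set $\mathbb K$ at every point of the graph of $f$. This gives a). Under every policy, $E[\sum_t\alpha^tT_\mu W(z_t)]=W(x_0)$, since the sum telescopes. This gives b), with value function $V+W$. Part c) is the case $r=-|a-f(x)|^2$. $\square$

**Lemma 3.2.** Under Assumption 2.4 the following statements hold for each $k$.

a) $D_k$ and $R_k$ depend smoothly on the point. There is a smooth $m\times d$ matrix $K_k(z)$ such that $(v,K_k(z)v)\in H_k(z)$ for all $v\in D_{k+1}(x)$.

b) The distributions $D_k$ and $\widehat H_k(z):=\{w\in H_k(z)\mid\operatorname{pr}w\in D_{k+1}(x)\}$ are smooth and involutive.

*Proof.* Suppose that a field of subspaces of constant dimension is annihilated by a smooth matrix, and equals its kernel at one point. Since the rank cannot drop nearby, the field equals the kernel near that point. The matrix then has locally constant rank, and the field is smooth there. This observation is used twice.

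a) Assume that $D_k$ is smooth, and let $P(y)$ be the orthogonal projection onto $D_k(y)^\perp$. Given $z_*$, choose $s_1,\dots,s_N$ so that the matrix $M(z)$ with block rows $P(G(z,s_j))G_a(z,s_j)$ has kernel $R_k(z_*)$ at $z_*$. Then $\ker M=R_k$ near $z_*$, so $R_k$ and the pseudoinverse $M^+$ are smooth there. Define $B(z)$ like $M(z)$, with $G_x$ in place of $G_a$.

If $(v,u)\in H_k(z)$, the component of $u$ orthogonal to $R_k(z)$ is $-M^+Bv$. Hence, near $z_*$, $v\in\operatorname{pr}H_k(z)$ if and only if

$$P(G(z,s))\,G_z(z,s)\,(v,-M^+Bv)=0\quad\text{for all }s.$$

At a given state, finitely many of these conditions, for finitely many actions, determine $D_{k+1}$. Thus $D_{k+1}$ is smooth.

For $v\in D_{k+1}(x)$, let $K_k(z)v$ be the unique $u\perp R_k(z)$ with $(v,u)\in H_k(z)$, and let $K_k(z)$ vanish on $D_{k+1}(x)^\perp$. The local formula $u=-M^+Bv$ shows that $K_k$ is smooth.

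b) $\widehat H_k$ is the direct sum of $\{0\}\times R_k$ and the graph of $K_k$ over $D_{k+1}$, so it is smooth. Assume that $D_k$ is involutive. By the Frobenius theorem it is locally of the form $\ker d\varphi$. A vector field takes values in $H_k$ exactly when it annihilates all the functions $\varphi(G(\cdot,s))$, and this property is preserved by Lie brackets.

If $v,v'$ are sections of $D_{k+1}$, the bracket of $(v,K_kv)$ and $(v',K_kv')$ therefore lies in $H_k(x,a)$ for every $a$. It projects to $[v,v'](x)$, so $D_{k+1}$ is involutive. Both conditions defining $\widehat H_k$ are then preserved by brackets. $\square$

A *tree* $\tau$ of depth $k$ with root $z$ consists of a finite non-empty list of shocks $s_j$, with repetitions allowed, and, if $k\ge1$, of trees $\tau_j$ of depth $k-1$ whose roots have states $G(z,s_j)$. Its nodes are denoted by words $\nu$. The root is $\emptyset$, and $\nu j$ is the node reached from $\nu$ by its $j$th shock $s_{\nu j}$. A node of length $|\nu|\le k$ carries a pair $z_\nu=(x_\nu,a_\nu)$, and a node of length $k+1$ carries only a state.

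A *null variation* on $\tau$ is a family $w_\nu=(v_\nu,u_\nu)$, $|\nu|\le k$, such that

$$v_{\nu j}=G_z(z_\nu,s_{\nu j})w_\nu,\qquad\text{where }v_\nu:=0\text{ for }|\nu|=k+1.$$

Let $H(\tau)$ be the set of the root values $w_\emptyset$ of null variations. Then

$$H(\tau)=\{w\mid G_z(z,s_j)w\in\operatorname{pr}H(\tau_j)\text{ for all }j\},\tag{3}$$

where $\operatorname{pr}H(\tau_j)$ stands for $\{0\}$ if $k=0$. The tree is *exact* if $H(\tau)=H_k(z)$ and, when $k\ge1$, all the $\tau_j$ are exact.

**Lemma 3.3.** Every tree of depth $k$ with root $z$ satisfies $H(\tau)\supset H_k(z)$. An exact tree exists for every $z$ and $k$.

*Proof.* The inclusion follows from (3) by induction. For $k\ge1$, $H_k(z)$ is the intersection, over $s\in S$ and $b\in A(G(z,s))$, of the subspaces

$$\{w\mid G_z(z,s)w\in\operatorname{pr}H_{k-1}(G(z,s),b)\}.$$

Finitely many pairs $(s,b)$ give the same intersection. Attach to each of them an exact tree of depth $k-1$. For $k=0$ argue in the same way with the kernels of $G_z(z,s)$. $\square$

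A tree is *full* if the same list $s_1,\dots,s_N$ is used at every node. It is *separated* if all its states $x_\nu$ are distinct. Given probabilities $p_j>0$, a separated full tree is the tree of the process under the law $\sum_jp_j\delta_{s_j}$ and some smooth policy. For $\nu=j_1\cdots j_t$ put $\beta_\nu:=\alpha^tp_{j_1}\cdots p_{j_t}$.

**Lemma 3.4.**

a) Every full tree can be made separated by an arbitrarily small change of the shocks and of the actions at nodes other than the root.

b) Consider a separated full tree of depth $n$, and let $\mu=\sum_jp_j\delta_{s_j}$. A family $(w_\nu)$ satisfies

$$\sum_{|\nu|\le n}\beta_\nu\,dT_\mu W(z_\nu)\,w_\nu=0$$

for all $W\in C_c^\infty(X)$ which vanish at the states of the tree if and only if it is a null variation with $v_\emptyset=0$.

*Proof.* a) The feasible parameters form an open set. It suffices to show that each closed condition $x_\nu=x_{\nu'}$, $\nu\ne\nu'$, has empty interior. Let $|\nu|\ge|\nu'|$ and $\nu=\kappa j$.

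- If $\nu'=\kappa j'$, the condition means that $s_j=s_{j'}$, by Assumption 2.1 a).
- If $\kappa=\nu'=\emptyset$, it holds for at most one value of $s_j$.
- Otherwise $\kappa\ne\emptyset$ and $x_{\nu'}$ does not depend on $a_\kappa$. By Assumption 2.1 b), $x_\nu$ is not locally constant in $a_\kappa$.

b) With $q_\nu:=dW(x_\nu)$, the sum equals

$$q_\emptyset v_\emptyset+\sum_{|\nu|\le n}\sum_j\beta_{\nu j}\,q_{\nu j}\,[v_{\nu j}-G_z(z_\nu,s_j)w_\nu].$$

Since the states are distinct, the $q_\nu$ can be chosen arbitrarily. $\square$

## 4. THE EULER EQUATION PROBLEM

Fix $z_0=(x_0,a_0)\in\mathbb K$, an integer $n\ge0$ and a non-empty set $\mathcal M\subset\mathcal P$. Write $\omega=(\xi_0,z_1,\xi_1,\dots,z_n,\xi_n)$ for the path of the process.

**Definition 4.1.** Let $\Phi(\omega,g_0,\dots,g_n)$ be a real function of $\omega\in S\times(\mathbb K\times S)^n$ and of row vectors $g_t\in\mathbb R^{d+m}$. Assume that $\Phi$ and its first derivatives in the $g_t$ are continuous. Then $\Phi$ is an *EE of order $n$ at $z_0$, valid on $\mathcal M$*, if

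$$E\big[\Phi(\omega,dr(z_0),\dots,dr(z_n))\big]=0\tag{4}$$

for every smooth solution with $\mu\in\mathcal M$ and $f(x_0)=a_0$. Its *direction* at such a solution is the vector $E[\partial\Phi/\partial r_a(z_0)]\in\mathbb R^m$, formed by the last $m$ components of $E[\partial_{g_0}\Phi]$. The equation is *nontrivial* if some direction is not zero.

The problem is to find all the possible directions. The next lemma reduces it to a linear one.

**Lemma 4.2.** Let $\Phi$ be an EE valid on $\mathcal M$, let $\mu\in\mathcal M$, and let $V$ be any smooth function on $X$. Define the column vectors

$$w_t(\omega;\mu):=\alpha^{-t}\,\partial_{g_t}\Phi\big(\omega,dT_\mu V(z_0),\dots,dT_\mu V(z_n)\big).$$

Then, for every smooth $W$ and every smooth policy with $f(x_0)=a_0$,

$$\sum_{t=0}^n\alpha^tE\big[dT_\mu W(z_t)\,w_t(\omega;\mu)\big]=0.\tag{5}$$

*Proof.* Up to time $n+1$ the states remain in a compact set. Multiply $V+\varepsilon W$ by a cutoff function equal to one near that set. By Lemma 3.1 c) and a), (4) holds with $dT_\mu(V+\varepsilon W)$ in place of $dr$. Differentiate at $\varepsilon=0$. $\square$

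If $V$ is the value function of a smooth solution, the direction at that solution is the action component of $E[w_0]$, by Lemma 3.1 a).

### 4.1. Remarks about the definition

1. The function $\Phi$ may depend on $G$, $\alpha$, $z_0$ and $\mathcal M$. A direction $u$ expresses that the equation constrains the marginal reward $r_a(z_0)u$. Systems of equations are treated one component at a time.

2. Two cases are studied. When $\mathcal M$ is open, the equation must tolerate small errors in the shock law. When $\mathcal M=\{\mu\}$, it may exploit exact knowledge of the law. In the first case it is enough to require (4) for the laws in $\mathcal M$ with smooth densities. Indeed, the identity $E[\Phi(\omega,dT_\mu V(z_0),\dots,dT_\mu V(z_n))]=0$ passes to the limit under mollification of $\mu$.

3. Particular rewards may satisfy further identities, which Definition 4.1 does not cover. For the consumption-investment problem, concave utilities are treated separately in Proposition 6.1. Sufficiency of the EE for optimality, which involves transversality conditions, is not studied here.

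## 5. MAIN RESULTS ABOUT THE EE

**Theorem 5.1.**

a) If $\mathcal M$ is open, every direction of an EE of order $n$ at $z_0$, valid on $\mathcal M$, belongs to $R_n(z_0)$.

b) Suppose that Assumption 2.4 holds, and let $u_0\in R_n(z_0)$. Put $v_0=0$ and

$$v_{t+1}=G_z(z_t,\xi_t)(v_t,u_t),\qquad u_t=K_{n-t}(z_t)v_t\quad(1\le t\le n).$$

Then

$$E\Big[\sum_{t=0}^n\alpha^t\big(r_x(z_t)v_t+r_a(z_t)u_t\big)\Big]=0\tag{6}$$

is an EE of order $n$ at $z_0$, valid on $\mathcal P$, with direction $u_0$.

*Proof.* b) By induction, $v_t\in D_{n+1-t}(x_t)$ for $1\le t\le n+1$, so $v_{n+1}=0$. The vector $(v_t,u_t)$ depends only on $\xi_0,\dots,\xi_{t-1}$. By Lemma 3.1 a),

$$E[dr(z_t)(v_t,u_t)]=E[dV(x_t)v_t]-\alpha E[dV(x_{t+1})v_{t+1}].$$

Hence the sum in (6) telescopes to zero. Its coefficients are continuous by Lemma 3.2.

a) Let $(\mu,r,f)$ be a smooth solution with $\mu\in\mathcal M$, $f(x_0)=a_0$ and value function $V$. The idea is to insert an exact tree into the model as an event of small probability.

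Let $\tau$ be an exact tree of depth $n$ with root $z_0$. Take a law $\mu'\in\mathcal M$ supported on finitely many points of $\operatorname{supp}\mu$. Form a list of shocks with one index for each atom of $\mu'$ and one new index for each non-root node of $\tau$, the latter carrying the shock which leads to that node. Multiply the probabilities of $\mu'$ by $1-\varepsilon$, and divide the mass $\varepsilon$ equally among the new indices. For small $\varepsilon>0$ the resulting law is in $\mathcal M$.

Build a full tree $\widehat\tau$ of depth $n$ on this list. The nodes of $\tau$ correspond to certain words in the new indices. At these words use the actions of $\tau$, and at all other words use $f(x_\nu)$. A null variation on $\widehat\tau$ restricts to one on $\tau$, so

$$H(\widehat\tau)\subset H(\tau)=H_n(z_0).\tag{7}$$

By Lemma 3.4 a), $\widehat\tau$ is a limit of separated full trees, whose laws are eventually in $\mathcal M$. Each of them is generated by a smooth policy, so (5) applies to it. Let $w_\nu$ be the conditional expectation of $w_{|\nu|}$ given that the process passes through $\nu$. By (5) and Lemma 3.4 b), $(w_\nu)$ is a null variation with $v_\emptyset=0$.

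Each $w_\nu$ is a finite sum of continuous functions of the shocks and actions of the tree. Therefore the limit family is a null variation on $\widehat\tau$ with $v_\emptyset=0$. By (7), its root value lies in $\{0\}\times R_n(z_0)$.

As $\varepsilon\to0$, this root value tends to $E[w_0(\omega;\mu')]$, computed under $\mu'$ and $f$. Finally let $\mu'\to\mu$. The path is a continuous function of the shocks, and $dT_{\mu'}V\to dT_\mu V$ locally uniformly. Hence $E[w_0(\omega;\mu)]\in\{0\}\times R_n(z_0)$. $\square$

The obstruction does not come from the particular form (4). The next result applies to any relation among the rewards and marginal rewards of periods $0,\dots,n$, including relations with nested conditional expectations.

**Theorem 5.2.** Suppose that Assumption 2.4 holds. Let $\mu\in\mathcal P$, and let $f$ be a smooth policy with $f(x_0)=a_0$. There are finitely supported laws $\mu_i\to\mu$ and smooth policies $f_i$ with $f_i(x_0)=a_0$, under which the law of $\omega$ converges weakly to its law under $(\mu,f)$, with the following property.

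For every smooth solution $(\mu_i,r,f_i)$ and every row vector $\theta$ annihilating $R_n(z_0)$, there is a smooth solution $(\mu_i,\tilde r,f_i)$ such that, almost surely, $\tilde r=r$ at $z_0,\dots,z_n$ and

$$d\tilde r(z_0)=dr(z_0)+(0,\theta),\qquad d\tilde r(z_t)=dr(z_t)\quad(1\le t\le n).$$

*Proof.* Let $\tau$ be an exact tree of depth $k$ with root $z$. Let $\tau^i$ be trees of the same shape, with roots $z^i$, whose states, actions and shocks converge to those of $\tau$. It is claimed that

(i) limits of vectors $w^i\in H(\tau^i)$ belong to $H(\tau)$;

(ii) limits of vectors $v^i\in\operatorname{pr}H(\tau^i)$ belong to $\operatorname{pr}H(\tau)$.

By (3), (i) is immediate for $k=0$, and for $k\ge1$ it follows from (ii) at depth $k-1$. To deduce (ii) from (i), choose $(v^i,u^i)\in H(\tau^i)$ with $u^i\perp R_k(z^i)$, as Lemma 3.3 allows. If $(u^i)$ were unbounded, normalization along a subsequence would give $(0,u)\in H(\tau)=H_k(z)$ with $|u|=1$. By continuity of $R_k$, also $u\perp R_k(z)$, which is impossible. So $(u^i)$ is bounded, and (ii) follows.

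Now let $k=n$ and $z^i=z_0$. For large $i$, $(0,u)\in H(\tau^i)$ implies $u\in R_n(z_0)$. Otherwise there would be unit vectors orthogonal to $R_n(z_0)$ with this property, and a limit point would contradict (i).

Take the separated full trees from the proof of Theorem 5.1 a), with $\mu'\to\mu$, $\varepsilon\to0$ and sufficiently small perturbations. They define $\mu_i$ and $f_i$, and the laws of $\omega$ converge as stated. Each contains a small perturbation of $\tau$. Hence on each of them every null variation with $v_\emptyset=0$ has $u_\emptyset\in R_n(z_0)$.

Consider the space of families $(dT_{\mu_i}W(z_\nu))_{|\nu|\le n}$, where $W\in C_c^\infty(X)$ vanishes at the states of the tree. By Lemma 3.4 b), its annihilator for the pairing $\sum\beta_\nu g_\nu w_\nu$ consists of those null variations. All of them annihilate the family equal to $(0,\theta)$ at the root and to zero elsewhere. This family is therefore attained by some $W$. Put $\tilde r=r+T_{\mu_i}W$ and apply Lemma 3.1 b). $\square$

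The models in which every direction has an EE can now be identified. Call the model *triangular of length $n$* if there are smooth involutive distributions $\{0\}=\mathcal F_0\subset\dots\subset\mathcal F_n$ on $X$ and, near each point of $\mathbb K$, a smooth $\mathbb R^m$-valued map $F$ with $F_a$ invertible, such that for all $s$, $u$ and $1\le j\le n$,

$$G_au\in\mathcal F_n,\qquad G_zw\in\mathcal F_{j-1}\ \text{ whenever }\ dF\,w=0\text{ and }\operatorname{pr}w\in\mathcal F_j.\tag{8}$$

By the Frobenius theorem, near the current state and near the next one there are coordinates $(y^1,\dots,y^n,e)$ in which $\mathcal F_j$ is spanned by the blocks $y^1,\dots,y^j$. Some blocks may be empty. With the new action $b=F(x,a)$, (8) says that

$$e_{t+1}=L^0(e_t,\xi_t),\qquad y^j_{t+1}=L^j(y_t^{j+1},\dots,y_t^n,e_t,b_t,\xi_t),\quad 1\le j\le n.$$

Thus $e$ is exogenous, and the rest of the state is forgotten after $n$ periods. For $n=1$ this is (1), with an exogenous state added.

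**Theorem 5.3.** Suppose that Assumption 2.4 holds.

a) $R_k=R_d$ for all $k\ge d$.

b) For $n\ge1$, $R_n(z)=\mathbb R^m$ for all $z$ if and only if the model is triangular of length $n$.

Consequently, for a non-empty open $\mathcal M$, the directions of the EEs of all orders span $\mathbb R^m$ at every point if and only if the model is triangular of length $d$.

*Proof.* a) The $D_k$ increase and have constant dimensions, so $D_{k+1}=D_k$ for some $k\le d$. The recursion is stationary from then on.

b) Suppose that (8) holds and that $\mathcal F_{j-1}\subset D_{j-1}$. For $v\in\mathcal F_j(x)$ and any $a\in A(x)$, the vector $(v,-F_a^{-1}F_xv)$ lies in $H_{j-1}(x,a)$. Hence $\mathcal F_j\subset D_j$. By induction $\mathcal F_n\subset D_n$, and the first condition in (8) gives $R_n=\mathbb R^m$.

Conversely, let $R_n=\mathbb R^m$ and put $\mathcal F_j=D_j$. The first condition in (8) holds. The distributions $\widehat H_0\subset\dots\subset\widehat H_{n-1}$ are involutive, and $\widehat H_k$ meets $\{0\}\times\mathbb R^m$ in $\{0\}\times R_k$. So the action gradients of the local first integrals of $\widehat H_k$ span the annihilator of $R_k$.

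Choose first integrals successively for $k=n-1,\dots,0$, and complete the list with suitable coordinates of $a$. This gives $F=(F_1,\dots,F_m)$, with $F_a$ invertible, whose first $m-\dim R_k$ components are first integrals of $\widehat H_k$.

Let $dF\,w=0$ and $v=\operatorname{pr}w\in D_{k+1}$. The vector $w-(v,K_kv)=(0,u')$ is annihilated by the differentials of those components, so $u'\in R_k$. Hence $w\in H_k$, which is the second condition in (8) for $j=k+1$.

The last assertion follows from a), b) and Theorem 5.1. $\square$

The bound $d$ is attained. For $G(x,a,s)=(x^2+s,x^3,\dots,x^d,a)$, where superscripts denote coordinates, $D_k$ is spanned by the first $k$ coordinate vectors, and $R_k=\{0\}$ for $k<d$.

The rest of this section concerns a single known law. Let $\mu\in\mathcal P$ have a continuous density $\Delta$, and assume one of the following:

**(I)** $d=m=l=1$, the sets $\mathbb K$ and $S$ are connected, $G$ is real analytic, and $G_s$ never vanishes.

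**(II)** $X=S=\mathbb R^d$ and $G(z,s)=F(z)+s$, with $F_a(z)$ injective for all $z$.

In both cases $R_0=\{0\}$, and the next state has a jointly continuous density $q(y\mid z)$. Put $\ell(z):=\min G(z,\operatorname{supp}\mu)$ in case (I), and $\ell:=F$ in case (II). In case (I), $\ell=G(\cdot,s_*)$ for an extreme point $s_*$ of the support. So $\ell_a$ never vanishes in either case.

**Lemma 5.4.** Assume (I) or (II). Let $\zeta=(y_\zeta,b_\zeta)$ range over a finite subset of $\mathbb K$ on which $\ell$ is injective, and let $w_\zeta=(v_\zeta,u_\zeta)$. Suppose that $\sum_\zeta dT_\mu W(\zeta)w_\zeta=0$ for all smooth $W$. Then $w_\zeta\in H_0(\zeta)$ for every $\zeta$, and $\sum_{\zeta:\,y_\zeta=y}v_\zeta=0$ for every state $y$.

*Proof.* (I) Define $\varrho_\zeta(y):=q(y\mid\zeta)\,G_z(\zeta,s)w_\zeta$ for $y=G(\zeta,s)$, and $\varrho_\zeta(y):=0$ elsewhere. Since $W'$ is an arbitrary smooth function, the signed measure

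$$\sum_\zeta v_\zeta\delta_{y_\zeta}-\alpha\sum_\zeta\varrho_\zeta(y)\,dy$$

is zero. Its atomic part gives the second assertion, and $\sum_\zeta\varrho_\zeta=0$.

Suppose that some $w_\zeta\notin H_0(\zeta)$, and take such a $\zeta$ with the least $\ell(\zeta)$. All the other functions $\varrho$ vanish on a right neighbourhood of $\ell(\zeta)$, so $\varrho_\zeta$ does too. That neighbourhood contains an interval on which $q(\cdot\mid\zeta)>0$. Hence the analytic function $G_z(\zeta,\cdot)w_\zeta$ vanishes on an interval, and thus on $S$. This is a contradiction.

(II) Take $W(y)=e^{it\,c\cdot y}$, with $c\ne0$ and $t\neq0$, and let $\widehat\Delta$ be the characteristic function of $\mu$. Then

$$\sum_\zeta(c\cdot v_\zeta)\,e^{it\,c\cdot y_\zeta}=\alpha\widehat\Delta(tc)\sum_\zeta\big(c\cdot F_z(\zeta)w_\zeta\big)\,e^{it\,c\cdot F(\zeta)}.$$

The right side tends to zero as $t\to\infty$, by the Riemann–Lebesgue lemma. So the trigonometric polynomial on the left is identically zero. The sum on the right then vanishes near $t=0$, hence identically. For $c$ outside finitely many hyperplanes, distinct points give distinct frequencies, and both assertions follow. $\square$

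**Theorem 5.5.** Assume (I) or (II), and let $\mu\in\mathcal P$ have a continuous density. If $D_1(x)=\{0\}$ for a dense set of states, then no EE valid on $\{\mu\}$, of any order and at any point, is nontrivial.

*Proof.* Let $\Phi$ have order $n$ at $z_0$. Fix a smooth solution with policy $f_0$, $f_0(x_0)=a_0$, and use its value function in Lemma 4.2. Write $T=T_\mu$. It will be shown that $E[w_0]=0$. For $n=0$ this follows from (5) and Lemma 5.4, so let $n\ge1$.

*Step 1: (5) is a polynomial identity in the policy.* For $1\le j\le n$, the shock $\xi_{j-1}$ is a function of $(z_{j-1},x_j)$. Define

$$\varphi_t(z_1,\dots,z_n):=\alpha^t\int w_t(\omega;\mu)\,\mu(d\xi_n)\ \prod_{j=1}^nq(x_j\mid z_{j-1}),$$

with the value zero where the product vanishes. These functions are continuous and do not depend on the policy.

For a policy $f$ put $\lambda_f(dy,db):=dy\,\delta_{f(y)}(db)$, and let $\lambda_0:=\lambda_{f_0}$. Let $\lambda$ be the sum of $\lambda_0$ and a finite signed measure with compact support in $\mathbb K$. Set

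$$\begin{aligned}
c(\lambda)&:=\int\varphi_0\,d\lambda^{\otimes n},\\
\Gamma(z;\lambda)&:=\sum_{t=1}^n\int\varphi_t(z_1,\dots,z_{t-1},z,z_{t+1},\dots,z_n)\,d\lambda^{\otimes(n-1)},\\
\Lambda(\lambda)&:=dTW(z_0)\,c(\lambda)+\int dTW(z)\,\Gamma(z;\lambda)\,\lambda(dz).
\end{aligned}$$

Suppose that each $z_j$ lies on the graph of $f_0$ or in a given compact set. Since $\mu$ has compact support, $\varphi_t\ne0$ then confines $z_1,\dots,z_n$, one after another, to compact sets. So all these integrals exist, and $\Gamma$ is continuous in $z$.

Note that $c(\lambda_0)=E[w_0]$. Equation (5) says that $\Lambda(\lambda_f)=0$ for each smooth policy $f$ which equals $f_0$ at $x_0$ and outside a compact set.

Denote by $c^k$, $\Gamma^k$ and $\Lambda^k$ the mixed derivatives $\partial_{t_1}\cdots\partial_{t_k}$ at $t=0$ along $\lambda_0+\sum_it_i\eta_i$. They are multilinear in $\eta=(\eta_1,\dots,\eta_k)$. Moreover $\Gamma^0=\Gamma(\cdot\,;\lambda_0)$, and $\Gamma^n=0$ because $\Gamma$ has degree $n-1$.

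*Step 2: local changes of the policy.* Let $y_1,\dots,y_k$ be distinct states other than $x_0$, and let $b_i\in A(y_i)$. Take small disjoint balls $B_i$ around the $y_i$, of common volume $\delta$ and not containing $x_0$. Replace $f_0$ by $b_i$ on any subfamily of these balls. The resulting policy is a pointwise limit of smooth convex combinations of $f_0$ and the $b_i$, so it also satisfies $\Lambda=0$, by dominated convergence. Put

$$\sigma_i:=\int_{B_i}\big(\delta_{(y,b_i)}-\delta_{(y,f_0(y))}\big)\,dy.$$

The polynomial $t\mapsto\Lambda(\lambda_0+\sum t_i\sigma_i)$ thus vanishes on $\{0,1\}^k$. Its alternating sum over these vertices is the sum of the coefficients of the monomials divisible by $t_1\cdots t_k$, which equals $\Lambda^k(\sigma_1,\dots,\sigma_k)+O(\delta^{k+1})$.

Divide by $\delta^k$ and let $\delta\to0$. This gives $\Lambda^k(\eta)=0$ for $\eta_i=\delta_{(y_i,b_i)}-\delta_{(y_i,f_0(y_i))}$. By multilinearity the same holds for

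$$\eta_i=\delta_{\zeta_i}-\delta_{\zeta_i'},\qquad\zeta_i=(y_i,b_i),\quad\zeta_i'=(y_i,b_i').\tag{9}$$

Write $\eta_{-i}$ for the list $\eta$ with $\eta_i$ omitted. By the product rule,

$$\begin{aligned}
0={}&dTW(z_0)\,c^k(\eta)+\int dTW(z)\,\Gamma^k(z;\eta)\,\lambda_0(dz)\\
&+\sum_{i=1}^k\big[dTW(\zeta_i)\,\Gamma^{k-1}(\zeta_i;\eta_{-i})-dTW(\zeta_i')\,\Gamma^{k-1}(\zeta_i';\eta_{-i})\big].
\end{aligned}\tag{10}$$

*Step 3: descent on the degree.* Let $1\le k\le n$. Suppose that $\Gamma^k(z;\eta)=0$ for all $z$ and all measures of the form (9), as is true for $k=n$. Then (10) is a finite relation, valid for every smooth $W$.

For a dense set of parameters $(y_i,b_i,b_i')$, the states $x_0,y_1,\dots,y_k$ are distinct and $\ell$ takes $2k+1$ distinct values at $z_0,\zeta_i,\zeta_i'$. For these parameters, Lemma 5.4 shows that $\Gamma^{k-1}(\zeta_1;\eta_{-1})\in H_0(\zeta_1)$, and that its state component equals that of $\Gamma^{k-1}(\zeta_1';\eta_{-1})$. By continuity both facts hold for all parameters.

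Therefore the state component of $\Gamma^{k-1}((y,b);\eta_{-1})$ does not depend on $b$, and it belongs to $\operatorname{pr}H_0(y,b)$ for every $b$. So it lies in $D_1(y)$. It vanishes on a dense set, hence everywhere. The action component then lies in $R_0=\{0\}$. Thus $\Gamma^{k-1}$ vanishes for all $z$ and all measures of the form (9).

By descent, $\Gamma^0=0$. Now $\Lambda(\lambda_0)=0$ reduces to $dTW(z_0)c(\lambda_0)=0$ for all $W$. Lemma 5.4 and $R_0=\{0\}$ give $c(\lambda_0)=0$. $\square$

**Corollary 5.6.** For a model satisfying (I), the following statements are equivalent.

a) For some $\mu\in\mathcal P$ with a continuous density, there is a nontrivial EE valid on $\{\mu\}$, of some order and at some point.

b) The ratio $G_x/G_a$ does not depend on $s$.

c) Near each point of $\mathbb K$, $G(x,a,s)=L(F(x,a),s)$ for all $s$, with smooth real functions $F$ and $L$.

d) At every point there is a nontrivial EE of order one, valid on $\mathcal P$.

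*Proof.* If b) fails, then for some $s,s'$ the analytic function $G_x(z,s)G_a(z,s')-G_x(z,s')G_a(z,s)$ is non-zero on a dense subset of $\mathbb K$. There $H_0(z)=\{0\}$. So $D_1=\{0\}$ on a dense set, and a) fails by Theorem 5.5.

If b) holds, put $F=G(\cdot,s_0)$ for a fixed $s_0$. In the local coordinates $(x,F)$, the derivative of $G$ in $x$ is $G_x-G_aF_x/F_a=0$. This proves c), and c) clearly implies b).

Under b), $D_1=\mathbb R$, Assumption 2.4 holds, and $K_0=-F_x/F_a$. So (6) becomes

$$r_a(z_0)+\alpha E\big[(r_x-r_aF_x/F_a)(z_1)\,G_a(z_0,\xi_0)\big]=0,$$

which proves d). Finally, d) implies a). $\square$

The last equation is that of [5, Theorem 3.3]. Within class (I), that theorem therefore already reaches, locally, every dynamics which has an EE in the sense of a).

## 6. EXAMPLES

### 6.1. Example: incomplete depreciation

Let $X=S=(0,\infty)$ and $A(x)=(0,h(x))$, where $h>0$ is a smooth production function. Suppose that a fraction $\rho\in[0,1)$ of the wealth is carried over:

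$$x_{t+1}=\rho x_t+\xi_t(h(x_t)-a_t).$$

Here $G_z(v,u)=\rho v+s(h'(x)v-u)$. The case $\rho=0$ is the model of [5], and for $r=U(a)$ equation (6) is $U'(a_0)=\alpha E[\xi_0h'(x_1)U'(a_1)]$.

If $\rho>0$, then $H_0=\{0\}$, and so $D_k=R_k=\{0\}$ for all $k$. By Theorem 5.1 there is no nontrivial EE of any order on an open set of laws. If $h$ is analytic, for instance $h(x)=x^\gamma$, there is none for any single law in $\mathcal P$ with a continuous density either.

For linear production, the obstruction persists when the rewards are concave utilities of consumption.

**Proposition 6.1.** Let $h(x)=x$, $0<\rho<1$, $x_0>0$ and $n\ge1$. There are a two-point law and two smooth utilities $U,\widetilde U$, with positive first derivatives, negative second derivatives and the Inada limits, such that:

- their optimal processes from $x_0$ coincide up to time $n$;
- $U'(a_t)=\widetilde U'(a_t)$ almost surely for $1\le t\le n$;
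- $U'(a_0)\ne\widetilde U'(a_0)$.

*Proof.* Let $\xi$ take two distinct values $s_1,s_2>2/\alpha$ with equal probabilities, and write $x'=\rho x+\xi(x-a)$. For a candidate marginal value function $\phi$, consider

$$\phi(x)=\alpha E[(\rho+\xi)\phi(x')],\tag{11}$$

$$U'(a)=\alpha E[\xi\phi(x')].\tag{12}$$

By the intermediate value theorem, some $\kappa\in(\alpha/2,\alpha)$ satisfies $\alpha E[(\rho+\xi)/(\rho+\kappa\xi)]=1$. For $\phi_0(x)=1/x$, the action $a=(1-\kappa)x$ solves (11), and (12) gives $U'(a)=c/a$ with $c>0$. Moreover $x'/x=\rho+\kappa\xi>1$.

Let $I\subset X$ be a compact interval whose interior contains the states reached up to time $n+1$. Let $\phi=\phi_0+\psi$, where $\psi$ is smooth, supported in $I$ and small in $C^1$. The right side of (11) has a positive derivative in $a$. By the implicit function theorem, (11) defines a unique smooth policy $f$, which is $C^1$-close to the linear one and equal to it outside a compact set. Then (12) defines a function $U'$ which is $C^1$-close to $c/a$ and equal to it outside a compact set. So $U$ has the required properties.

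Let $V'=\phi$. The function $a\mapsto U(a)+\alpha EV(x')$ is strictly concave, and by (12) it is maximal at $f(x)$. By (11), its maximum has derivative $\phi(x)$. After adding a constant, $V$ thus solves (2). Under every policy $|\ln x_t|=O(t)$, and $V-\ln x$ is bounded, so $\alpha^tV(x_t)\to0$ uniformly. Hence $f$ is the optimal policy.

Next, $\psi$ can be chosen so that the optimal tree of depth $n$ is separated. Suppose that its states are distinct up to level $t\le n$. A small change of the actions at level $t$ makes them distinct up to level $t+1$, and leaves small residuals in (11) at the nodes $|\nu|\le t$. To remove them, add $\sum_{|\nu|\le t}c_\nu\chi_\nu$ to $\phi$, where the $\chi_\nu$ are fixed bumps with narrow disjoint supports and $\chi_\nu(x_\nu)=1$. Order the states by size. Since $x'>x$, the linear system for the $c_\nu$ is triangular, with unit diagonal and bounded entries, so its solution is small. Induction on $t$ gives a separated tree. Let $U$ be the corresponding utility.

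Finally, put $q_\emptyset=0$. For $|\nu|\le n$ define $q_{\nu1},q_{\nu2}$ by

$$\frac\alpha2\sum_j(\rho+s_j)q_{\nu j}=q_\nu,\qquad\frac\alpha2\sum_js_jq_{\nu j}=\begin{cases}1,&\nu=\emptyset,\\0,&\nu\ne\emptyset.\end{cases}$$

This is possible because $\rho(s_2-s_1)\ne0$. Choose a smooth $\chi$ supported in $I$ with $\chi(x_\nu)=q_\nu$, and replace $\phi$ by $\phi+\varepsilon\chi$ for a small $\varepsilon>0$. Equation (11) still holds at every $z_\nu$, and the right side of (12) changes only at the root. The resulting utility is $\widetilde U$. $\square$

Individual utilities can be exceptional. For $\phi_0$, (11) gives $U'(a_0)=\alpha E[(\rho+\xi_0)U'(a_1)]$. Proposition 6.1 shows that no such formula holds for all concave utilities and all laws.

### 6.2. Example: habits and durable goods

Let the state $(x,y)\in(0,\infty)^2$ consist of wealth and a stock of past consumption. Let $h(x)=x^\gamma$ with $0<\gamma\le1$, $S=(0,\infty)$, $0<a<h(x)$, and

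$$x_{t+1}=\xi_t(h(x_t)-a_t),\qquad y_{t+1}=\rho y_t+a_t,\qquad0\le\rho<1.$$

Then $H_0=\{u=h'(x)v_1=-\rho v_2\}$ and $D_1=\{h'(x)v_1+\rho v_2=0\}$. With $k=h(x)-a$, the space $H_1$ is defined by

$$\gamma s^\gamma k^{\gamma-1}\big(h'(x)v_1-u\big)+\rho(\rho v_2+u)=0\quad\text{for all }s>0.$$

If $\rho=0$, then $R_1=\{0\}$, $D_2=\mathbb R^2$ and $R_2=\mathbb R$. The least order of a nontrivial EE on an open set of laws is exactly two.

If $\rho>0$, then $H_1=H_0$, so the recursion stops and $R_n=\{0\}$ for all $n$. There is no nontrivial EE of any order on an open set of laws. Thus the quasi-differencing used with safe returns (see [10]) has no such counterpart when the only asset is risky.

A safe asset restores the EE. Take $h(x)=x$, let $\sigma>\rho$ be the safe return, and let $b$ be the risky holding, with $a,b>0$ and $a+b<x$. Now $x_{t+1}=\sigma(x_t-a_t-b_t)+\xi_tb_t$. One finds $D_1=\{v_1+\rho v_2=0\}$ and

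$$H_1=\{u_2=0,\ \sigma(v_1-u_1)+\rho(\rho v_2+u_1)=0\}.$$

Hence $R_1=\{0\}$ and $D_2=R_2=\mathbb R^2$. Both actions have an EE of order two.

### 6.3. Example: additive noise

Let $X=S=\mathbb R^2$, $A(x)=\mathbb R$ and $x_{t+1}=x_t+(a_t,a_t^2)+\xi_t$. Without noise, the variation

$$u_0=a_2-a_1,\qquad u_1=a_0-a_2,\qquad u_2=a_1-a_0$$

satisfies $\sum_tu_t(1,2a_t)=0$. So $v_3=0$, and (6) with these $u_t$ is a nontrivial EE of order two, valid on $\{\delta_0\}$.

This variation anticipates future actions. On the other hand, $D_1=\bigcap_a\operatorname{span}\{(1,2a)\}=\{0\}$. By Theorem 5.5, any noise with a continuous compactly supported density, however small, leaves the model without a nontrivial EE of any order.
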